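# Minimal Founded and Stable Semantics Are Exponentially Incomparable for Ground Disjunctive Programs over the Same Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the sizes of ground disjunctive programs that define the same models under stable semantics and under the minimal founded semantics of Furfaro, Greco and Greco. For every $\varepsilon>0$ we give programs of arbitrarily large size $s$ whose stable models can be obtained as minimal founded models only from programs of size at least $2^{s^\delta}$, for some $\delta>0$. This holds even if $s^{1-\varepsilon}$ auxiliary atoms may be used and projected away. The same bound holds for rewriting into normal or head-cycle-free programs under stable semantics. Conversely, without auxiliary atoms, passing from minimal founded to stable semantics can raise the size from $s$ to $2^{s^{\Omega(1)}}$. These bounds need no complexity assumption. We also show that the minimal founded models of a program with $n$ atoms can be listed in time $2^n$, up to a polynomial factor, whereas for listing stable models the base $3$ is optimal under the strong exponential time hypothesis.

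## 1 Introduction

Stable model semantics (Gelfond and Lifschitz 1991) is the standard reading of disjunctive programs. Furfaro, Greco and Greco (2004) proposed *minimal founded* semantics as an alternative in which a disjunctive rule may justify several of its head atoms. They showed that the two semantics agree on normal and on positive programs. They also argued that the change costs nothing, since brave reasoning expresses the $\Sigma_2^P$ queries in both cases.

That comparison concerns yes-or-no queries and allows any number of auxiliary predicates. It does not say whether the *models* specified by a short program under one semantics can be specified by a short program under the other. This is a question of succinctness in the sense of Gogic et al. (1995).

Lower bounds of this kind for logic programs have mostly been conditional. Lifschitz and Razborov (2006) separate normal programs from propositional formulas assuming $\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. Eiter et al. (2004) rule out a polynomial elimination of disjunction assuming that the polynomial hierarchy does not collapse.

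Unconditional results are known when translations must be modular (Janhunen 2006). Counting stable models gives a constant-factor size gap between disjunctive and normal programs (Cholewiński and Truszczyński 1999). Shen and Zhao (2014) state an unconditional bound for parity and normal programs with double negation, which concerns a different comparison and is not used here. We know of no earlier unconditional superpolynomial bound for eliminating disjunction by arbitrary rewritings that preserve only the stable models.

### Motivating examples

Each of the two semantics has a device that the other lacks.

**Example 1.** Consider the program
$$a\vee b\leftarrow\qquad w\leftarrow a\qquad a\leftarrow w\qquad b\leftarrow w\qquad \leftarrow\neg w$$
Its only model $\{a,b,w\}$ is minimal founded but not stable. It becomes stable if $w\leftarrow b$ is added. Stable semantics asks whether $w$ follows in every case of the disjunction, while foundedness is content with one case. □

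**Example 2.** Consider the program
$$top\leftarrow\qquad top\vee a\leftarrow\neg b\qquad \leftarrow\neg a$$
The second rule is subsumed by the first, so stable semantics ignores it and finds no model. Under minimal founded semantics the rule permits $a$ without requiring it, and $\{top,a\}$ is accepted. □

We show that imitating either device can be exponentially expensive.

### Contributions

All results are about ground programs.

- Rewriting from stable to minimal founded semantics can raise the size from $s$ to $2^{s^\delta}$, even with $s^{1-\varepsilon}$ auxiliary atoms (Theorem 1). Consequently the same unconditional bound holds for eliminating disjunction, or just head cycles, under stable semantics (Corollary 1). The hard programs are stratified except for one constraint.
- Without auxiliary atoms, rewriting from minimal founded to stable semantics can raise the size from $s$ to $2^{s^{\Omega(1)}}$ (Theorem 2).
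- For $n$ atoms, all minimal founded models can be listed in time $2^n$ times a polynomial. Listing or counting stable models in time $(3-\varepsilon)^n$ times a polynomial would refute the strong exponential time hypothesis (Theorem 3).

The first result rests on the observation that foundedness is tested by a *monotone* circuit. A program can still try to avoid a hard monotone test by using its rules as ordinary clauses, or by storing information in auxiliary atoms. Most of the proof is devoted to excluding these two possibilities.

### Organization of the paper

Section 2 gives definitions and two tools from circuit complexity. Sections 3 and 4 prove the two size bounds. Section 5 treats running time, and Section 6 concludes.

## 2 Preliminaries

A *program* is a finite set of ground rules
$$A_1\vee\dots\vee A_k\leftarrow B_1,\dots,B_l,\neg C_1,\dots,\neg C_h .$$
The sets of the $A_i$, $B_i$ and $C_i$ of a rule $r$ are $Head(r)$, $Body^+(r)$ and $Body^-(r)$. A rule with an empty head is a *denial*. A program is *normal* if every head has at most one atom. We write $At(P)$ for the atoms of $P$. The *size* $\|P\|$ is the number of rules plus the number of atom occurrences.

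An interpretation is a set of atoms, and it is a *model* if it satisfies every rule read as a clause. The reduct $P/I$ is obtained by deleting the rules whose negative body meets $I$ and dropping the remaining negative literals. A model $M$ is *stable* if it is a minimal model of $P/M$.

**Definition 1** (Furfaro et al. 2004). Let $\Gamma_P(I)$ be the least set that includes $Head(r)$ whenever $r\in P/I$ and it includes $Body^+(r)$. The interpretation $I$ is *founded* if $I\subseteq\Gamma_P(I)$. A *minimal founded model* is a minimal model of $P$ that is founded. □

The sets of stable and of minimal founded models are $\mathcal{SM}(P)$ and $\mathcal{MF}(P)$. They coincide for normal programs.

Definition 1 lets a derivation pass through atoms outside $I$. For instance, $\{a,c\}$ is minimal founded for the rules $a\vee b\leftarrow$, $\;c\leftarrow b$, $\;\leftarrow\neg a$, $\;\leftarrow\neg c$. False head atoms therefore cannot always be deleted, contrary to Proposition 2 of Furfaro et al. We follow their definition throughout.

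**Definition 2.** Let $\mathcal A$ be a family of subsets of $At(P)$, and let $\mathcal X$ be $\mathcal{SM}$ or $\mathcal{MF}$. A program $Q$ *represents $\mathcal A$ under $\mathcal X$ with $m$ auxiliary atoms* if
$$\{M\cap At(P): M\in\mathcal X(Q)\}=\mathcal A$$
and at most $m$ atoms outside $At(P)$ occur in members of $\mathcal X(Q)$. □

Atoms that are false in every member of $\mathcal X(Q)$ are not counted, and several models of $Q$ may have the same projection. Every antichain is the set of minimal models of a positive program. So each semantics can always represent the models of the other, and only size is at issue.

A *subcube* of $\{0,1\}^T$ is obtained by fixing some coordinates; the others are *free*.

**Fact 1** (Rossman 2019). There is a constant $c\ge1$ with the following property. If $t\ge2$ and a CNF formula has $T\le2^t$ variables and at most $2^t$ clauses, then $\{0,1\}^T$ can be partitioned into at most $c\,2^{T-T/(ct)}$ subcubes on each of which the formula is constant. □

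In Rossman's terms, such a formula has criticality $\lambda=O(t)$, and hence a decision tree with $O(2^{(1-1/(2\lambda))T})$ leaves.

A *monotone circuit* is built from variables and constants by binary $\wedge$ and $\vee$ gates. We identify an assignment with its set of true variables. The next lemma is the symmetric form of the approximation method of Razborov (1985), due to Berg and Ulfberg (1999) and Jukna (1999). We include a proof for the parameters we need.

**Lemma 1.** Let $t\ge2$, and let $X$ and $Y$ be random sets of variables such that, for every set $S$ of at most $t$ variables,
$$\Pr[S\subseteq X]\le(4t)^{-|S|}\qquad\text{and}\qquad\Pr[S\cap Y=\emptyset]\le(4t)^{-|S|}.$$
A monotone circuit that is always true on $X$ and always false on $Y$ has at least $4^t/2$ gates.

**Proof.** Call a monotone CNF or DNF *narrow* if its clauses or terms have fewer than $t$ variables.

Given a narrow CNF $C$, grow a tree of sets from the root $\emptyset$. A node $S$ with $|S|<t$ that meets every clause becomes a term of a DNF $D$. At any other node with $|S|<t$, choose a clause disjoint from $S$ and create a child $S\cup\{v\}$ for each variable $v$ of that clause. Then $D$ is narrow and $D\le C$. If $C(X)=1$ and $D(X)=0$, then $X$ includes one of the at most $t^t$ nodes of size $t$. This has probability at most $4^{-t}$.

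Dually, a narrow DNF $D$ converts to a narrow CNF $C\ge D$ such that $\Pr[D(Y)=0,\ C(Y)=1]\le4^{-t}$.

Assign narrow formulas $D_g\le C_g$ to every node $g$ of the circuit. Variables and constants are represented exactly. For $g=g_1\wedge g_2$, put $C_g=C_{g_1}\wedge C_{g_2}$ and obtain $D_g$ by conversion. For $g=g_1\vee g_2$, put $D_g=D_{g_1}\vee D_{g_2}$ and obtain $C_g$ by conversion. By induction, $g(X)\le D_g(X)$ unless a conversion at an $\wedge$ gate errs on $X$. Likewise $C_g(Y)\le g(Y)$ unless a conversion at an $\vee$ gate errs on $Y$.

Suppose there are fewer than $4^t/2$ gates, and let $D$ be the DNF at the output. Then each of the events $D(X)=1$ and $D(Y)=0$ has probability above $1/2$. By the first, $D$ has a term $S$. By the second, $\Pr[S\not\subseteq Y]>1/2$. But $\Pr[S\not\subseteq Y]\le|S|/(4t)<1/4$. □

## 3 From Stable to Minimal Founded Semantics

We begin with two properties of foundedness.

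**Lemma 2.** Let $Q$ be a program.

1. Every founded model of $Q$ includes a minimal founded model.
2. There is a monotone circuit with at most $4\|Q\|^2$ gates that is true exactly on the subsets of $At(Q)$ that are not founded.

**Proof.** (1) Let $N$ be a minimal model included in a founded model $M$. Since $Q/M\subseteq Q/N$, we have $N\subseteq M\subseteq\Gamma_Q(M)\subseteq\Gamma_Q(N)$.

(2) Let $s=\|Q\|$. For each atom $a$ put $u_{a,0}=1$ and
$$u_{a,j+1}=\bigwedge_{r:\,a\in Head(r)}\Big(\bigvee_{b\in Body^-(r)}[b\in I]\ \vee\bigvee_{b\in Body^+(r)}u_{b,j}\Big).$$
Then $u_{a,j}$ says that $a$ is not derived within $j$ rounds of the computation of $\Gamma_Q(I)$. The output is $\bigvee_a([a\in I]\wedge u_{a,s})$. Each of the $s$ rounds needs at most $s$ gates, and the output needs at most $2s$. □

We now build the hard program. It applies the saturation technique of Eiter and Gottlob (1995) to the polynomial function of Andreev (1985).

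Fix $t$ and a prime $q$ with $t^9\le q\le2t^9$, and let $F$ be the field with $q$ elements. A *polynomial* will mean a polynomial over $F$ of degree less than $t$. A set $H\subseteq F^2$ is *blocking* if it meets the graph of every polynomial.

**Definition 3.** The positive program $G_t$ has the following rules, for $0\le j<t$, $\;x,y,u,v\in F$ and $p\in F^2$:
$$\begin{array}{l}
\bigvee_{v\in F}coef(j,v)\leftarrow\\
val(0,x,0)\leftarrow\\
val(j+1,x,ux+v)\leftarrow val(j,x,u),\ coef(j,v)\\
in(x,y)\vee w\leftarrow val(t,x,y)\\
in(p)\vee out(p)\leftarrow w\\
a\leftarrow w\qquad\text{for every }coef\text{ or }val\text{ atom }a.\qquad\square
\end{array}$$

For a polynomial $f=\sum_jv_jx^{t-1-j}$, the *light* set $L(f)$ consists of the atoms $coef(j,v_j)$, the $val$ atoms derived from them, and the atoms $in(x,f(x))$. For $H\subseteq F^2$, the *saturated* set $B(H)$ consists of $w$, all $coef$ and $val$ atoms, the atoms $in(p)$ for $p\notin H$, and the atoms $out(p)$ for $p\in H$.

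**Lemma 3.** The minimal models of $G_t$ are the sets $L(f)$, and the sets $B(H)$ with $H$ blocking.

**Proof.** All light and saturated sets are models. A model without $w$ includes a light set, and a model with $w$ includes a saturated set. Distinct light sets are incomparable, and so are distinct saturated sets. No light set contains $w$. Finally, $L(f)\subseteq B(H)$ exactly when $H$ misses the graph of $f$. □

**Definition 4.** Let $T=mt^2$. The program $P_{t,m}$ consists of $T$ disjoint copies of $G_t$ and the rules
$$\begin{array}{ll}
par(0,0)\leftarrow\\
par(i,b)\leftarrow par(i-1,b),\ w_i&(1\le i\le T)\\
par(i,1-b)\leftarrow par(i-1,b),\ \neg w_i&(1\le i\le T)\\
par(i,b)\leftarrow par(T,0)&(0\le i\le T)\\
\leftarrow\neg par(T,0)
\end{array}$$
where $b\in\{0,1\}$ and $w_i$ is the atom $w$ of copy $i$. □

The program has size $O(mt^{30})$ and is stratified apart from its denial.

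A *candidate* is the union of one minimal model of each copy with the set of all $par$ atoms. It is *even* or *odd* according to its number of light copies. The candidates form an antichain.

The $par$ rules do not affect the copies. Given a minimal model of each copy, they derive $par(T,0)$ exactly when the number of light copies is even, and in that case they derive every $par$ atom. By the splitting theorem (Lifschitz and Turner 1994), the stable models of $P_{t,m}$ are therefore exactly the even candidates.

**Theorem 1.** There is a $t_0$ such that the following holds for all $t\ge t_0$ and all odd $m$ with $mt^2\le2^t$. Every program that represents $\mathcal{SM}(P_{t,m})$ under minimal founded semantics with $m$ auxiliary atoms has size greater than $2^{t-2}$.

**Proof.** Suppose that $Q$ is such a program and $\|Q\|\le2^{t-2}$. Let $Z$ be its set of auxiliary atoms. Every atom of a candidate belongs to some even candidate, and so occurs in $Q$. We shall use the following observation.

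$(*)$ *If $M$ is an odd candidate, $\Lambda\subseteq Z$, and $M\cup\Lambda$ is a model of $Q$, then $M\cup\Lambda$ is not founded.*

Otherwise, by Lemma 2(1), $M\cup\Lambda$ would include a member of $\mathcal{MF}(Q)$. Its projection would be an even candidate included in $M$, which is impossible.

*Step 1: random candidates.* Define a distribution $\mu$ on pairs $(f,H)$. The polynomial $f$ is uniform. Independently, $H$ contains each point independently with probability $\eta=1/(8t^7)$, conditioned on being blocking. Before conditioning, $H$ fails to be blocking with probability at most $q^te^{-\eta q}$, which is at most $1/2$ for large $t$.

Let $S$ be a nonempty set of at most $t$ points. It lies in the graph of $f$ with probability at most $q^{-|S|}$, and in $H$ with probability at most $2\eta^{|S|}$. Hence
$$\Pr[S\subseteq\mathrm{graph}(f)]\le(4t^7)^{-|S|},\qquad\Pr[S\subseteq H]\le(4t^7)^{-|S|}.\tag{1}$$

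Draw $\pi_i=(f_i,H_i)$ from $\mu$ independently for $i=1,\dots,T$, and independently draw a uniform $z\in\{0,1\}^T$. Let $M(\pi,z)$ be the candidate whose $i$th copy is $L(f_i)$ if $z_i=1$ and $B(H_i)$ if $z_i=0$.

This candidate is even with probability $1/2$, and $Z$ has at most $2^m$ subsets. So we can fix $\Lambda\subseteq Z$ such that
$$\Pr[M(\pi,z)\cup\Lambda\in\mathcal{MF}(Q)]\ge2^{-m-1}.$$

*Step 2: copies that the clauses do not notice.* For fixed $\pi$, membership of an atom in $M(\pi,z)\cup\Lambda$ is either constant or a literal in $z$. So the condition $M(\pi,z)\cup\Lambda\models Q$ is a CNF in $z$ with at most $2^t$ clauses. Partition $\{0,1\}^T$ as in Fact 1.

In each subcube, at most $(eT/m)^m=(et^2)^m$ points have fewer than $m$ zeros among the free coordinates. For large $t$, the fraction of such points in $\{0,1\}^T$ is thus at most
$$c\,2^{-mt/c}(et^2)^m\le8^{-m}\le2^{-m-2}.$$
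Hence, with probability at least $2^{-m-2}\ge8^{-m}$, there is a set $J$ of $m$ coordinates such that

- (a) $z$ is zero on $J$, and $M(\pi,z)\cup\Lambda\in\mathcal{MF}(Q)$;
- (b) $M(\pi,z')\cup\Lambda\models Q$ for every $z'$ that agrees with $z$ outside $J$.

There are at most $(et^2)^m$ choices of $J$. By averaging, we can fix $J$, $z$ and the pairs $\pi_i$ with $i\notin J$ so that the event $W$ that (a) and (b) hold satisfies
$$\Pr[W]\ge(8et^2)^{-m}\ge t^{-3m}.$$
Here only the pairs $\pi_i$ with $i\in J$ are random.

*Step 3: restoring near-independence.* We adapt the density-restoring argument of Göös et al. (2016). Choose $J'\subseteq J$ of odd size, and values $\sigma$ in the support of $\mu$ for the pairs indexed by $J\setminus J'$, so as to maximize
$$t^{3|J'|}\Pr[W\mid\sigma].$$
Since $m$ is odd, $J'=J$ is allowed, and the maximum is at least $1$. Let $\nu$ be the distribution of $(\pi_i)_{i\in J'}$ conditioned on $\sigma$ and $W$. We claim that every event $E$ depending only on a nonempty set $I\subseteq J'$ of coordinates satisfies
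$$\nu(E)\le t^{6|I|}\Pr[E].\tag{2}$$

Let $\tau$ be a value of $(\pi_i)_{i\in I}$. If $|I|$ is even, maximality gives
$$\Pr[W\mid\sigma,\tau]\le t^{3|I|}\Pr[W\mid\sigma].$$
If $I=J'$, the same inequality holds because its right side is at least $1$. In both cases Bayes' rule gives $\nu(\tau)\le t^{3|I|}\Pr[\tau]$, and (2) follows. In the remaining case, add one coordinate of $J'$ to $I$ and use $|I|+1\le2|I|$.

*Step 4: the monotone circuit.* Draw $(\pi_i)_{i\in J'}$ from $\nu$, and let $z'$ be $z$ with the coordinates in $J'$ changed to $1$. By (a), $M(\pi,z)$ is even and $M(\pi,z)\cup\Lambda$ is founded. Since $|J'|$ is odd, $M(\pi,z')$ is odd. By (b) and $(*)$, $M(\pi,z')\cup\Lambda$ is not founded.

The two interpretations agree outside the copies in $J'$, and their common part there is fixed. Substitute these fixed values into the circuit of Lemma 2(2). In the copies in $J'$, set $w$ and all $coef$ and $val$ atoms to $1$, and all $out$ atoms to $0$. This can only enlarge the unfounded interpretation and shrink the founded one. By monotonicity, the resulting circuit is always true on $X$ and always false on $Y$, where
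$$X=\{in_i(p):i\in J',\ p\in\mathrm{graph}(f_i)\},\qquad Y=\{in_i(p):i\in J',\ p\notin H_i\}.$$

A set $S$ of at most $t$ of the remaining variables involves at most $|S|$ copies. By (1) and (2), each of the events $S\subseteq X$ and $S\cap Y=\emptyset$ has probability at most
$$t^{6|S|}(4t^7)^{-|S|}=(4t)^{-|S|}.$$
Lemma 1 now requires at least $4^t/2$ gates. But the circuit has at most $4\|Q\|^2\le4^{t-1}$ gates, a contradiction. □

**Corollary 1.** For every $\varepsilon\in(0,1)$ there are $\delta>0$ and programs $P$ of arbitrarily large size $s$ with the following property. Suppose that $Q$ represents $\mathcal{SM}(P)$ with at most $s^{1-\varepsilon}$ auxiliary atoms, either

1. under minimal founded semantics, or
2. under stable semantics, with $Q$ normal or head-cycle-free.

Then $\|Q\|\ge2^{s^\delta}$.

**Proof.** Let $a=\lceil30/\varepsilon\rceil$, let $t$ be large and odd, and put $m=t^a$ and $P=P_{t,m}$. Then $s=O(t^{a+30})$, so $s^{1-\varepsilon}\le m$.

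Theorem 1 covers case 1. It also covers normal programs, since for them the two semantics coincide. A head-cycle-free program has the same stable models as the normal program obtained by shifting head atoms into negative bodies (Ben-Eliyahu and Dechter 1994), and shifting at most squares the size.

In all cases $\|Q\|>2^{t/2-1}$, and $\delta=1/(a+31)$ works. □

There is little room to raise the number of auxiliary atoms without proving lower bounds for general circuits. If a circuit with $g$ gates recognizes $\mathcal{SM}(P)$, then a normal program of size $O(s+g)$ represents this family by guessing an interpretation and evaluating the circuit. An explicit exponential bound tolerating superlinearly many auxiliary atoms would therefore give a superlinear circuit lower bound for a problem in co-NP.

## 4 From Minimal Founded to Stable Semantics

An interpretation $M$ can fail to be stable because some $N\subsetneq M$ satisfies the reduct. Such a witness carries one bit for each atom of $M$, which is enough to check parity. We build a family of models in which almost none of these bits can be used.

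Let $d=t^4$, $k=t^6$ and $V=\{1,\dots,2d\}$. There are $2k$ *blocks* $j=(i,b)$, with $1\le i\le k$ and $b\in\{0,1\}$. Block $j$ consists of the atoms $X_j=X_j^0\cup X_j^1$, where $X_j^z=\{x_{j,v,z}:v\in V\}$. Let $X$ be the union of the blocks, and let $W$ be a set of atoms $w_j$, one for each block. We also put $X_{(0,0)}=\{top\}$ and $X_{(0,1)}=\emptyset$.

A set of atoms in a head stands for their disjunction. In a body, $\neg S$ stands for the negations of all atoms of $S$.

**Definition 5.** The program $R_t$ has the following rules, for all values of the indices:
$$\begin{array}{ll}
r_1:&top\leftarrow\qquad\quad y_v\vee\bar y_v\leftarrow\\[2pt]
r_2:&\leftarrow\neg X_j,\ \neg W\qquad\quad\leftarrow x_{j,v,z},\ \bar y_v,\ \neg W\\[2pt]
r_3:&x_{j',v,z}\leftarrow w_j\ \ (j'\ne j)\qquad x_{j,v,z}\leftarrow w_j,\ \bar y_v\qquad g_{j,v}\leftarrow w_j\\[2pt]
r_4:&top\vee g_{j,v}\leftarrow\neg y_v\qquad top\vee g_{j,v}\leftarrow\neg x_{j,v,0},\ \neg x_{j,v,1}\\
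&top\vee w_j\leftarrow g_{j,1},\dots,g_{j,2d}\\[2pt]
r_5:&top\vee X_{(i,\,b\oplus z\oplus z')}\leftarrow a,\ \neg X_{(i,0)}^{1-z},\ \neg X_{(i,1)}^{1-z'}\qquad(a\in X_{(i-1,b)})\\
&top\vee X\leftarrow a\qquad(a\in X_{(k,0)}).\qquad\square
\end{array}$$

Its size is $O(t^{16})$. As in Example 2, the rules $r_4$ and $r_5$ are subsumed by the fact $top$ and serve only as permissions.

Fix $K\subseteq V$ with $|K|=d$, and let
$$A=\{top\}\cup\{y_v:v\in K\}\cup\{\bar y_v:v\notin K\}.$$
A *selection* consists of $A$ and one atom $x_{j,v_j,z_j}$ from each block, with $v_j\in K$. It is *even* or *odd* according to $\sum_jz_j$. For each block $j$, let
$$U_j=A\cup\{w_j\}\cup\{g_{j,v}:v\in V\}\cup(X\setminus X_j)\cup\{x_{j,v,z}:v\notin K,\ z\in\{0,1\}\}.$$

**Lemma 4.** For every such $K$, the sets $U_j$ and the even selections belong to $\mathcal{MF}(R_t)$. The odd selections do not.

**Proof.** All these sets are models. Selections are minimal by $r_1$ and $r_2$.

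A model included in $U_j$ includes $A$ by $r_1$. It contains $w_j$, since otherwise $r_2$ would require an atom $x_{j,v,z}$ with $v\in K$. By $r_3$ it then equals $U_j$. So $U_j$ is minimal. It is founded because $r_4$ derives every $g_{j,v}$ and then $w_j$, after which $r_3$ applies.

Let $M$ be a selection, and let $b_i$ be the parity of the bits chosen in the blocks $(i',0)$ and $(i',1)$ with $i'\le i$. The rules $r_5$ derive $X_{(1,b_1)},\dots,X_{(k,b_k)}$ in turn. If $b_k=0$, they then derive all of $X$, so $M$ is founded.

If $b_k=1$, take these $k$ blocks together with $top$, all $y_v$ and $\bar y_v$, and all $g_{j,v}$ with $v\ne v_j$. This set is closed under the derivations of Definition 1 and misses $X_{(k,0)}$. So $M$ is not founded. □

**Theorem 2.** For all sufficiently large $t$, every disjunctive program $Q$ with $\mathcal{SM}(Q)=\mathcal{MF}(R_t)$ has more than $2^t$ rules.

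**Proof.** Suppose that $Q$ has at most $2^t$ rules. For a rule $r$ and a block $j$, let
$$V(r,j)=\{v: x_{j,v,0}\in Body^-(r)\text{ or }x_{j,v,1}\in Body^-(r)\}.$$
A random $K\subseteq V$ of size $d$ includes a given set of at least $2t$ elements with probability at most $2^{-2t}$. There are at most $2k\cdot2^t<2^{2t}$ pairs $(r,j)$. So we can fix $K$ such that
$$V(r,j)\subseteq K\quad\text{implies}\quad|V(r,j)|<2t.\tag{3}$$

Let $M$ be a uniformly random selection. By Lemma 4, $M$ fails to be a stable model of $Q$ with probability exactly $1/2$. We show that this probability tends to $0$ as $t$ grows.

First consider the event that $M$ violates a rule. For fixed values $v_j$, the bit vectors for which a given rule is violated form a subcube or the empty set. None of them is even, so there is at most one. The event therefore has probability at most $2^{t-2k}$.

Otherwise, failure means that some $N\subsetneq M$ satisfies $Q/M$. The *pattern* of $N$ consists of $N\cap A$ and the set $J$ of blocks that $N$ misses. For each $J$ there are at most $2^{2d+1}$ patterns. Fix a pattern of a proper subset, so that $N$ becomes a function of $M$. We bound $\Pr[N\models Q/M]$ in two ways.

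*First bound.* For fixed values $v_j$, the condition $N\models Q/M$ is a CNF in the $2k$ bits $z_j$, with at most one clause per rule. It is false on even vectors, since even selections are stable. So every subcube on which it is true is a single point. Fact 1 gives
$$\Pr[N\models Q/M]\le c\,2^{-2k/(ct)}.\tag{4}$$

*Second bound.* Fix the choices in the blocks outside $J$. This fixes $N$. For $j\in J$ we have $N\subsetneq U_j$, and $U_j$ is stable. Hence there is a rule $r^j$, which we choose depending only on $N$ and $j$, such that
$$Body^-(r^j)\cap U_j=\emptyset,\qquad Body^+(r^j)\subseteq N,\qquad Head(r^j)\cap N=\emptyset.$$
The first condition implies $V(r^j,j)\subseteq K$, so $|V(r^j,j)|<2t$ by (3).

If $N\models Q/M$, then $Body^-(r^j)$ must meet $M$. The only atom of $M$ outside $U_j$ is $x_{j,v_j,z_j}$, and so $v_j\in V(r^j,j)$. The values $v_j$ are independent and uniform in $K$. Therefore
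$$\Pr[N\models Q/M]\le(2t/d)^{|J|}.\tag{5}$$

We apply (4) when $|J|\le2d$. There are at most $(et^2)^{2d}$ such sets $J$, so these patterns contribute at most
$$2^{2d+1}(et^2)^{2d}\,c\,2^{-2k/(ct)}=2^{O(t^4\log t)-2t^5/c}.$$
We apply (5) to the other patterns. For large $t$ they contribute at most
$$2^{2d+1}\sum_{i>2d}\binom{2k}{i}\Big(\frac{2t}{d}\Big)^i\le2^{2d+1}\sum_{i>2d}\Big(\frac{2e}{t}\Big)^i\le2^{2d+1}\,4^{-2d}.$$
All three contributions tend to $0$, a contradiction. □

The models accepted in Lemma 4 can be derived using only their own atoms. Theorem 2 therefore remains true if derivations in Definition 1 are required to stay inside the model.

## 5 Complexity of Computing All Models

The stable models of a program with $n$ atoms can be listed by examining the $3^n$ pairs $N\subseteq M$. Lonc and Truszczyński (2006) give faster algorithms for programs with short rules. We show that no base below $3$ works for all rule lengths, assuming the *strong exponential time hypothesis* (SETH) of Impagliazzo and Paturi (2001). This hypothesis says that there is no $\delta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas with $\ell$ variables is decidable in time $O(2^{(1-\delta)\ell})$.

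**Theorem 3.** Consider programs $P$ with $n$ atoms.

1. $\mathcal{MF}(P)$ can be listed in time $2^n\|P\|^{O(1)}$.
2. Assume SETH. For every $\varepsilon\in(0,1)$ there is a bound on the rule length under which none of the following can be done in time $(3-\varepsilon)^n\|P\|^{O(1)}$: listing $\mathcal{SM}(P)$, counting its members, or deciding whether $\mathcal{SM}(P)=\mathcal{MF}(P)$.

**Proof.** (1) We use the standard dynamic program over subsets. A set $I$ includes a model if and only if $I$ is a model or some $I\setminus\{a\}$ with $a\in I$ includes one. Tabulating this property by increasing size identifies the minimal models. Foundedness of each of them is then tested in polynomial time.

(2) We encode variables in groups, as in Lokshtanov et al. (2018). Take blocks of $3b$ atoms. A *state* of a block is a pair $(A,B)$ with $B\subseteq A$, where $A$ is a set of $2b$ atoms of the block. It is *proper* if $\emptyset\ne B\ne A$, and *full* if $B=A$.

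The term with $i=2b$ is the largest in $\sum_i\binom{3b}{i}2^i=3^{3b}$. Hence the number of proper states is
$$\binom{3b}{2b}(4^b-2)\ge\frac{3^{3b}}{2(3b+1)}.$$
So the proper states can be mapped onto $\{0,1\}^g$, where $g=3b\log_23-O(\log b)$.

Let $\varphi$ be a $k$-CNF formula with $\ell$ variables and no empty clause. Use $\lceil\ell/g\rceil$ blocks, each coding at most $g$ variables. For each block, $P$ has the disjunction of its atoms as a fact, and denials requiring exactly $2b$ of them to be true. Call the interpretations that satisfy these denials *balanced*.

Given states $(A_j,B_j)$, not all full, of some blocks $C_j$, their *exclusion* is the rule
$$\bigcup_j(A_j\setminus B_j)\ \leftarrow\ \bigcup_jB_j,\ \ \neg\bigcup_j(C_j\setminus A_j).$$
For balanced $M$ and $N\subseteq M$, the set $N$ violates the reduct of this rule exactly when $(M\cap C_j,N\cap C_j)=(A_j,B_j)$ for all these blocks. We add to $P$ the exclusions of

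- every combination of a full state and a proper state of two different blocks;
- for each clause of $\varphi$, every combination of proper states of its blocks that falsifies the clause.

For fixed $b$ and $k$, the rules have bounded length and $P$ has polynomial size. The models of $P$ are the balanced interpretations. They are all minimal, and the disjunctive facts make them founded.

A set $N\subsetneq M$ satisfies $P/M$ exactly when every block is in a proper state and the coded assignment satisfies $\varphi$. So $\varphi$ is satisfiable if and only if some balanced interpretation is not stable. The number of balanced interpretations is known, so each of the three tasks decides this.

Finally, $n=3b\lceil\ell/g\rceil$. For $b$ large in terms of $\varepsilon$ alone, we have $(3-\varepsilon)^n=O(2^{(1-2\delta)\ell})$ with $\delta>0$ independent of $k$. A fast algorithm for every rule length would thus contradict SETH. □

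## 6 Conclusion

Over the same atoms, neither minimal founded nor stable semantics can replace the other at polynomial cost. Reasoning by cases gives stable semantics an exponential advantage, which survives $s^{1-\varepsilon}$ auxiliary atoms and also separates disjunctive from normal programs. Subsumed rules give minimal founded semantics an exponential advantage in the other direction. Their relevance, which Furfaro, Greco and Greco noted as a peculiarity of their semantics, is thus a source of succinctness.

Three questions remain open: i) whether Theorem 2 can be made to tolerate auxiliary atoms, which its proof does not; ii) whether the size bounds extend to target languages with choice rules or double negation, where the monotonicity used in both proofs is lost; and iii) whether SETH implies the base $3$ for merely deciding that a stable model exists.
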